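# EXACT SIMULATION OF BROWNIAN BRIDGES ON COMPACT SIMPLE LIE GROUPS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact random variate generator for the Brownian bridge on every compact connected simple Lie group and on every unitary group. In the real number model, with group operations at unit cost, its expected time is polynomial in the dimension and in $\log(2+1/T)$, where $T$ is the duration of the bridge. The bound is uniform over the endpoints and the time of observation. The densities are built from theta functions of arbitrary rank, and a convexity property lets us certify a rejection envelope from a few of their values. We deduce exact polynomial time generators for Brownian bridges confined to Weyl alcoves and for the Yang–Mills measure on the two-dimensional sphere. For general compact semisimple groups, even approximate simulation of the bridge is NP-hard in the bit model.

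**Keywords and phrases.** Random variate generation. Theta function. Brownian bridge. Compact Lie group. Rejection method. Series method. Harnack inequality. Yang–Mills measure. Expected time analysis.

**2020 Mathematics Subject Classifications:** Primary 65C10. Secondary 60B15, 58J65, 68W20.

## Brownian bridges and theta functions of higher rank

This paper is about exact random variate generation for densities built from theta functions in many variables. Let $G$ be a compact connected Lie group of dimension $n$ with a bi-invariant metric. Let $p_t$ be the density, with respect to Haar probability measure, of Brownian motion (generator $\Delta/2$) started at the identity $1$. The bridge of duration $T$ from $g_0$ to $g_1$ has, at time $s\in(0,T)$, the density

$$\frac{p_s(g_0^{-1}g)\,p_{T-s}(g^{-1}g_1)}{p_T(g_0^{-1}g_1)},\qquad g\in G. \tag{1}$$

Repeated draws from (1) give the bridge at any finite set of times.

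For $G=SU(2)$ and a matrix $g$ with eigenvalues $e^{\pm i\theta}$,

$$p_t(g)=\sum_{k=1}^\infty k\,\frac{\sin k\theta}{\sin\theta}\,e^{-(k^2-1)t/4}.$$

The Jacobi random variables $J$ and $J^*$ of Devroye (2009) thus have the densities

$$\pi^2e^{-\pi^2x/2}\,p_{2\pi^2x}(-I)\qquad\text{and}\qquad \frac{\pi}{2}\,e^{-\pi^2x/8}\,p_{\pi^2x/2}(\operatorname{diag}(i,-i)).$$

Devroye offers his generator for $J^*$ as a template for other laws of theta type. For a group of rank $\ell$, the kernel $p_t$ comes from a theta series in $\ell$ variables, and we ask whether the rank can grow without an exponential increase in cost.

The obvious method fails. If we propose a free Brownian position and correct it by rejection, the expected number of trials is $p_{T-s}(1)/p_T(g_0^{-1}g_1)$. For the midpoint of a short loop this is about $2^{n/2}$, and for distinct endpoints it is exponential in $1/T$. The density (1) can also be far from Gaussian. The midpoint of a short bridge from $I$ to $-I$ in $SU(2N)$, for instance, is spread along a whole Grassmannian.

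NORMALIZATION. Write $d$ for the distance, $D$ for the diameter and $V$ for the volume of $G$. We always scale the metric so that the injectivity radius is at least 2, and we put

$$m=\max(n,D^2)\ge 4.$$

We call $G$ simple if its Lie algebra $\mathfrak g$ is simple. The *standard metric* on a simple group gives the long roots squared length 2. On $U(N)$ it is $|x|^2=\operatorname{tr}(x^*x)$. For these metrics the injectivity radius is at least $\pi/\sqrt2$ and $D^2\le6\pi^2\ell$, so $m=O(n)$. Background on compact groups is in Bröcker and tom Dieck (1985).

THE MODEL. As in Devroye (1986), real numbers are stored exactly. Arithmetic, comparisons, elementary functions and uniform variates cost one unit each. We also charge one unit for a product, an inverse, an exponential, a shortest logarithm, a conjugation into the Cartan subalgebra, or a Haar variate. For the classical matrix groups these are matrix products, spectral decompositions and Gram–Schmidt orthogonalizations. The roots and $V$ are taken as known (see Macdonald, 1980, for $V$). All constants in $O(\cdot)$ are absolute.

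THEOREM 1. *Let $G$ be a compact connected simple Lie group or a unitary group, with its standard metric. For all $g_0,g_1\in G$ and $0<s<T$, a random element with density exactly (1) can be generated in expected time*

$$\bigl(n+\log(2+1/T)\bigr)^{O(1)}.$$

This follows from a reduction of simulation to evaluation that holds for any terminal condition. For a probability measure $\mu$ on $G$, define

$$u_t(g)=\int p_t(g^{-1}y)\,\mu(dy).$$

THEOREM 2. *Let $G$ be any compact connected Lie group, scaled as above. Suppose that for all $r>0$, $g\in G$ and $k\ge1$, the values $p_r(g)$ and $u_r(g)$ can be computed with relative error at most $2^{-k}$ in time $Q2^{k/2}$, where $Q\ge n$. Then for all $g_0\in G$ and $s,t>0$, a random element with density exactly*

$$\frac{p_s(g_0^{-1}g)\,u_t(g)}{u_{s+t}(g_0)} \tag{2}$$

*can be generated in expected time $O\bigl(Qm^5\log^4(m+1/t)\bigr)$.*

We prove Theorem 2 first and then supply the evaluation procedure (Theorem 3). The last two sections treat related distributions and explain why Theorem 1 restricts the group. The exponents are not optimized, and rounding errors are not analyzed.

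EARLIER WORK. Jenkins and Spanò (2017) simulate Wright–Fisher diffusions and their bridges by alternating series. Mijatović, Mramor and Uribe Bravo (2020) use this to obtain Brownian motion on spheres. For general diffusions in Euclidean space, Blanchet and Zhang (2020) give an exact method with infinite expected time, and Blanchet, Jin and Liu (2026) treat diffusions and bridges by Gaussian rejection with a randomized parametrix. On Lie groups, bridges have been approximated by discretized guided processes with importance weights (Jensen, Joshi and Sommer, 2022). Leake, McSwiggen and Vishnoi (2021) sample the related Harish-Chandra–Itzykson–Zuber densities approximately in polynomial time. We know of no earlier exact generator for (1) whose cost is polynomial in $n$.

The principle that evaluation yields simulation goes back, in the discrete setting, to Jerrum, Valiant and Vazirani (1986). Two further ideas come from the analysis of diffusion models: a geometric time grid, and curvature bounds that hold only at typical points (Chen, Lee and Lu, 2023; Benton, De Bortoli, Doucet and Deligiannidis, 2024). Chen, Chewi, Daskalakis and Rakhlin (2026) add rejection steps to reach high accuracy. Those algorithms may fail at atypical points. An exact algorithm has to recognize such points, and at all other points it needs an envelope that is valid on the whole group. Both requirements are met by the convexity property below.

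## A convexity property

The first lemma is a form of the Cameron–Martin formula, whose use on compact groups is familiar from Frenkel (1984). Its infinitesimal version is the matrix Harnack inequality of Hamilton (1993). Statements about $u_t$ apply to $p_t$ and its translates, since $\mu$ may be a point mass.

LEMMA 1. *For every $g\in G$ and $t>0$, the function $x\mapsto\log u_t(ge^x)+|x|^2/(2t)$ is convex on all of $\mathfrak g$.*

PROOF. Brownian motion from $g$ solves $dB=B\circ d\xi$, where $\xi$ is a standard Brownian motion in $\mathfrak g$. Tilt the law by $\exp(\langle x,\xi_t\rangle/t-|x|^2/(2t))$. Then $\xi$ acquires the drift $x/t$ on $[0,t]$, and $B$ has generator $\Delta/2+\tilde x/t$, where $\tilde x$ is the left-invariant vector field of $x$. This field generates right translations, which commute with $\Delta$. Hence, for $\epsilon>0$,

$$u_{t+\epsilon}(ge^x)\,e^{|x|^2/(2t)}=\mathbb E\left\{u_\epsilon(B_t)\,e^{\langle x,\xi_t\rangle/t}\right\}.$$

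The right-hand side is log-convex in $x$ by Hölder's inequality. Let $\epsilon\downarrow0$. $\square$

Part (c) of the next lemma is the inequality of Li and Yau (1986). We will need its sharp exponent.

LEMMA 2. *For $t,\eta>0$ and $g,g'\in G$:*

*(a) $\max u_t\le e^{D^2/(2t)}\min u_t$. In particular, $e^{-D^2/(2t)}\le u_t\le e^{D^2/(2t)}$.*

*(b) $|\log u_t(g)-\log u_t(g')|\le (D/t)\,d(g,g')$.*

*(c) $u_t(g)\le(1+\eta/t)^{n/2}\,e^{d(g,g')^2/(2\eta)}\,u_{t+\eta}(g')$.*

PROOF. The function $\log p_t(e^x)+|x|^2/(2t)$ is convex and even, so it is minimal at 0. Every element of $G$ is $e^x$ for some $|x|\le D$. Also, $p_t\le p_t(1)$ by the Cauchy–Schwarz inequality. Thus $e^{-D^2/(2t)}p_t(1)\le p_t\le p_t(1)$. Integrating against $\mu$ and using $\int u_t=1$ gives (a).

The convex function $\log(u_t(ge^y)/u_t(g))+|y|^2/(2t)$ vanishes at 0. By (a), it is at most $D^2/t$ on the sphere $|y|=D$. It is therefore at most $D|y|/t$ inside that sphere, which gives (b).

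Taking the trace of the Hessian at 0 in Lemma 1 gives $\Delta\log u_t\ge-n/t$. The heat equation then yields

$$\partial_t\log u_t\ge\tfrac12|\nabla\log u_t|^2-\frac n{2t}.$$

Along a path of speed $w$, the total derivative of $\log u_t$ is thus at least $-w^2/2-n/(2t)$. Integrate along a geodesic with $w=d(g,g')/\eta$ to get (c). $\square$

## The heat kernel at small times

Let $\mathfrak t$ be a Cartan subalgebra. We regard the roots $\alpha$ as real linear forms on $\mathfrak t$, and let $\rho$ be half the sum of the positive roots. Let $j$ be the conjugation-invariant function on $\mathfrak g$ given on $\mathfrak t$ by

$$j(x)=\prod_{\alpha>0}\frac{\sin(\alpha(x)/2)}{\alpha(x)/2}.$$

The exponential map is 1-Lipschitz. On $|x|<2$ it is injective, and Haar measure there equals $j(x)^2dx/V$. There is no conjugate point at distance less than 2, so $|\alpha|\le\pi$. As there are at most $n/2$ positive roots, $|\rho|\le n$.

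Let $Z$ be a standard normal vector in $\mathfrak g$, and let $\gamma_\eta$ be the density of $\sqrt\eta Z$. From here on we fix

$$a=\frac1{8\sqrt n},\qquad c=\frac{1}{10^4m^3}.$$

LEMMA 3. *Let $0<\eta\le c$. If $|x|\le a$, then $p_\eta(e^x)\le5V\gamma_\eta(x)$. If $d(1,h)\ge a$, then $p_\eta(h)\le e^{-a^2/(32\eta)}$.*

PROOF. The wrapping formula (Dooley and Wildberger, 1993; Maher, 2010) states that

$$\int_G F\,p_\eta=e^{\eta|\rho|^2/2}\int_{\mathfrak g}F(e^x)\,j(x)\,\gamma_\eta(x)\,dx$$

for bounded measurable $F$. (Both sides are central measures, and they agree on characters by Kirillov's character formula.) Since $|j|\le1$, we obtain, for $F\ge0$,

$$\int_GF\,p_\eta\le2\,\mathbb E\bigl\{F(e^{\sqrt\eta Z})\bigr\}. \tag{3}$$

We also use two elementary bounds. First, $\mathbb P\{|Z|\ge z\}\le2^{n/2}e^{-z^2/4}$. Second, for $|y|\le2a$ we have $j(y)\ge1-\pi^2n|y|^2/48$, and so $j(y)^2\ge0.9$.

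By Lemma 1, $\phi(y)=p_\eta(e^y)/(V\gamma_\eta(y))$ is convex. Let $S$ be the ball of radius $a$ about $x$. It contains a cube of side $1/(4n)$, so $|S|\ge(4n)^{-n}$. Define $F(e^y)=1/\gamma_\eta(y)$ for $y\in S$, and $F=0$ elsewhere on $G$. By Jensen's inequality and (3),

$$0.9\,|S|\,\phi(x)\le\int_S\phi\,j^2=\int_GF\,p_\eta\le2|S|+2\,\mathbb P\{\sqrt\eta|Z|\ge2\}\sup F.$$

Moreover,

$$\mathbb P\{\sqrt\eta|Z|\ge2\}\sup F\le2^{n/2}e^{-1/\eta}(2\pi\eta)^{n/2}e^{2a^2/\eta}\le(4\pi\eta)^{n/2}\le|S|.$$

Hence $\phi(x)\le4/0.9<5$.

For the second claim, average the convex function $y\mapsto p_\eta(he^y)e^{|y|^2/(2\eta)}$ over the ball $S'$ of radius $\sqrt\eta\le a/2$ about 0. All the points $he^y$ are at distance at least $a/2$ from 1. Also, $V$ is at most the volume of a Euclidean ball of radius $D$. So (3) gives

$$p_\eta(h)\le\frac{\sqrt e}{0.9}\,\frac V{|S'|}\cdot2\,\mathbb P\{\sqrt\eta|Z|\ge a/2\}\le4\left(\frac{2m}\eta\right)^{n/2}e^{-a^2/(16\eta)}.$$

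Write $1/\eta=m^3w$, where $w\ge10^4$. Since $m\ge4$,

$$\log4+\frac m2\log(2m^4w)\le\frac{m^2w}{2048}\le\frac{a^2}{32\eta},$$

and the claim follows. $\square$

## A generator for one step

The density (2) is the law at time $s$ of a Markov process with horizon $T=s+t$. Suppose that this process is at $g$ and that the time remaining is $r$. After a further time $\eta<r$ it is at $gh$, where $h$ has density

$$f(h)=\frac{p_\eta(h)\,u_{r-\eta}(gh)}{u_r(g)}. \tag{4}$$

The length of the step that we can afford depends on how nearly linear $\log u_r$ is around $g$. Fix an orthonormal basis $b_1,\dots,b_n$ of $\mathfrak g$ and put

$$\psi(y)=\log\frac{u_r(ge^y)}{u_r(g)}+\frac{|y|^2}{2r},\qquad\delta_i(z)=\psi(zb_i)+\psi(-zb_i).$$

As $\psi$ is convex and $\psi(0)=0$, the ratio $\delta_i(z)/z$ is nonnegative and nondecreasing for $z>0$. Call a radius $R>0$ *safe* at $(g,r)$ if

$$\delta_i(2^kR)\le4^k\qquad\text{for all }1\le i\le n\text{ and all integers }k\ge0.$$

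This condition involves only $n$ lines through the origin. It nevertheless gives an envelope on the whole group, with total mass independent of $n$.

LEMMA 4. *Let $R$ be safe at $(g,r)$, with $R^2\le\min(r,1)/2$, and let $0<\eta\le cR^2$. Let $v\in\mathfrak g$ have coordinates within $1/R$ of*

$$v_i^0=\frac{\psi(Rb_i)-\psi(-Rb_i)}{2R}.$$

*Put $\eta'=(1+1/n)\eta$. Then*

$$f(e^x)\le101\,V\gamma_{\eta'}(x-\eta v)\quad\text{if }|x|\le a,\qquad\qquad f(h)\le1\quad\text{if }d(1,h)>a.$$

PROOF. We have $u_r(g)\ge\min u_{r-\eta}$ and $r-\eta\ge r/2$. If $d(1,h)>a$, then Lemmas 2(a) and 3 give

$$f(h)\le\exp\left(\frac mr-\frac1{2048\,m\eta}\right)\le1.$$

For $z\ge R$, convexity gives $-\psi(-zb_i)\le zv_i^0\le\psi(zb_i)$. So, with $z=2^kR$,

$$\psi(\pm zb_i)\mp zv_i\le\delta_i(z)+2^k\le2\cdot4^k.$$

The convex function $\psi(y)-\langle v,y\rangle$ is therefore at most $2\cdot4^k$ on the convex hull of these $2n$ points, which is the set $\|y\|_1\le2^kR$. For a given $y$, take the least $k$ for which $y$ is in this set. This yields, for all $y\in\mathfrak g$,

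$$\psi(y)-\langle v,y\rangle\le2+\frac{8n|y|^2}{R^2}\le2+\frac{|y|^2}{2(n+1)\eta}. \tag{5}$$

Now let $|x|\le a$ and $y=x-\eta v$. Then $d(ge^x,ge^y)\le\eta|v|$, and $r/(r-\eta)\le1+1/n$. By Lemma 2(c),

$$\frac{u_{r-\eta}(ge^x)}{u_r(g)}\le\sqrt e\,\exp\left(\frac{\eta|v|^2}2+\psi(y)\right).$$

By Lemma 3,

$$p_\eta(e^x)\le5V\gamma_\eta(y)\exp\left(-\langle v,y\rangle-\frac{\eta|v|^2}2\right).$$

Multiply these two bounds. The terms $\eta|v|^2/2$, which can be arbitrarily large, cancel. By (5),

$$f(e^x)\le5e^{5/2}V\gamma_\eta(y)\,e^{|y|^2/(2(n+1)\eta)}=5e^{5/2}(1+1/n)^{n/2}\,V\gamma_{\eta'}(y).$$

The constant is at most $5e^3<101$. $\square$

Under the conditions of Lemma 4, the following rejection algorithm makes one step.

```
Step(g, r, R, η):
  Compute ψ(±R b_i), 1 ≤ i ≤ n, to within 1, and form v
  Repeat
    Generate U uniform on [0,1]
    With probability 101/102:
      Set X ← ηv + √η' Z with Z standard normal, and h ← exp(X)
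      If |X| ≤ a and 101 U V γ_η'(X − ηv) ≤ j(X)² f(h), return gh
    Otherwise:
      Generate h from Haar measure
      If d(1,h) > a and U ≤ f(h), return gh
```

Each trial accepts $h$ with subdensity $f/102$. The output is thus exact, and the expected number of trials is 102.

The comparisons with $U$ are made by the series method (Devroye, 1986). For $k=1,2,\dots$, we compute the three factors of (4) with relative error $2^{-k}$, and stop when the comparison is decided. The acceptance threshold lies in $[0,1]$, so stage $k$ is inconclusive with probability $O(2^{-k})$. The expected cost of a comparison is $O(\sum_k2^{-k}Q2^{k/2})=O(Q)$. By Wald's identity, a step takes expected time $O(nQ)$.

A RADIUS THAT IS ALWAYS SAFE. Lemma 2(b) gives $\delta_i(z)\le(2Dz+z^2)/r$. Hence

$$R_0=\frac{\min(t,1)}{4m}$$

is safe at every $(g,r)$ with $r\ge t$. Using only $R_0$ would give an exact generator whose cost is polynomial in $m$ and $1/t$. To get a polynomial in $\log(1/t)$, we need longer steps and a test that justifies them.

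A TEST FOR SAFETY. Let $R^2\le r/2$. Lemma 2(a) gives $\delta_i(z)\le(D^2+z^2)/r$, so the condition $\delta_i(2^kR)\le4^k$ holds automatically when $4^k\ge2D^2/r$. For each smaller $k$ and each $i$, compute $\delta_i(2^kR)$ to within $1/4$. Say that $R$ *passes* if every computed value is at most $4^k-1/4$.

A radius that passes is safe. Conversely, if $2R$ is safe, then $\delta_i(2^kR)\le\delta_i(2^{k+1}R)/2\le4^k/2$, and so $R$ passes. For $r\ge t$, the test takes time $O(nQ\log(m+1/t))$.

## A generator for the conditioned process

Near a cut locus, only very small radii may be safe. The process is unlikely to be at such a point, whatever the starting point and whatever $\mu$.

LEMMA 5. *Let $g$ be random with density $F(g)=p_q(g_0^{-1}g)u_r(g)/u_{q+r}(g_0)$. Let $\tau=\min(q,r)$ and $L\ge1$. With probability at least $1-2ne^{-L}$, every $R\le\sqrt\tau/(4L)$ is safe at $(g,r)$.*

PROOF. Put

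$$Y_i(z)=\log\frac{F(ge^{zb_i})\,F(ge^{-zb_i})}{F(g)^2}.$$

By Lemma 1, the factor $p_q$ contributes at least $-z^2/q$ to $Y_i(z)$. Therefore

$$\delta_i(z)\le Y_i(z)+\frac{z^2}q+\frac{z^2}r\le Y_i(z)+\frac{2z^2}\tau.$$

By the Cauchy–Schwarz inequality and the invariance of Haar measure,

$$\mathbb E\bigl\{e^{Y_i(z)/2}\bigr\}=\int_G\sqrt{F(ge^{zb_i})\,F(ge^{-zb_i})}\,dg\le1.$$

Let $z_l=2^l\sqrt\tau$ for $l\ge0$. By Markov's inequality, the probability that $Y_i(z_l)>2L4^l$ for some $i$ and $l$ is at most $n\sum_le^{-L4^l}\le2ne^{-L}$.

Outside this event, $\delta_i(z_l)\le4L\cdot4^l$ for all $i$ and $l$. Since $\delta_i(z)/z$ is nondecreasing, it follows that

$$\delta_i(z)\le\max\left(\frac{4Lz}{\sqrt\tau},\ \frac{16Lz^2}\tau\right),\qquad z>0.$$

At $z=2^kR$ with $R\le\sqrt\tau/(4L)$, this is at most $4^k$. $\square$

The generator for (2) in the case $s\le2m$ is given below. The variable $q$ is the elapsed time.

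```
Set η_0 ← c R_0², L ← log(2n/η_0), g ← g_0, q ← 0
While q < s:
  r ← s + t − q
  R ← max(R_0, √min(q, r, 1) / (8L))
  η ← min(c R², s − q)
  If R = R_0, or R passes the test at (g, r):
    g ← Step(g, r, R, η)
  Else:
    Advance g from time q to time q + η by ⌈η/η_0⌉ calls of Step,
    each with radius R_0 and length at most η_0
  q ← q + η
Return g
```

PROOF OF THEOREM 2. Suppose first that $s\le2m$. Every call of Step meets the conditions of Lemma 4. By the Chapman–Kolmogorov equation, both branches make the exact transition from time $q$ to time $q+\eta$. The successive values of $q$ are deterministic. So at each of them $g$ has the density in Lemma 5, and the output has density (2).

If $R>R_0$, then $2R\le\sqrt{\min(q,r)}/(4L)$. By Lemma 5, the test fails with probability at most $2ne^{-L}=\eta_0$. A failure costs $\lceil\eta/\eta_0\rceil\le1/\eta_0$ steps. One pass through the loop thus makes at most two steps on average. Including the test, it takes expected time $O(nQL)$.

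Next we count the passes. Put $\beta=c/(64L^2)$. Every pass except the last has

$$\eta\ge\max\bigl(\eta_0,\ \beta\min(q,r,1)\bigr),$$

so $q\ge\eta_0$ after the first one. There are three cases.

- If the minimum is $q$, then $q$ grows by a factor of at least $1+\beta$. This happens $O(L/\beta)$ times.
- If the minimum is $r$, then $r$ is multiplied by at most $1-\beta$. As $r\ge t\ge\eta_0$, this also happens $O(L/\beta)$ times.
- If the minimum is 1, then $q$ grows by at least $\beta$. This happens at most $2m/\beta$ times.

There are thus $O(m^3L^2(L+m))$ passes. Since $L=O(\log(m+1/t))$, the stated bound follows.

If $s>2m$, put $r=\max(t,m)$ and $q=s+t-r$, so that $m\le q\le s$. By Lemma 2(a), the density of the process at time $q$ is at most $e$. Generate from it by rejection from Haar measure, using the series method. This takes expected time $O(Q)$. The time still to be covered is $s-q\le m$, and the first case applies. $\square$

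## Computing the theta functions

Let $G$ be simple and simply connected, with Weyl group $W$. The kernel $\Gamma$ of the exponential map on $\mathfrak t$ is $2\pi$ times the coroot lattice. Let $V_0$ be the volume of $\mathfrak t/\Gamma$. Every conjugacy class contains $e^H$ for exactly one $H$ in the closure of the alcove

$$\mathcal A=\{H\in\mathfrak t:\ 0<\alpha(H)<2\pi\text{ for all }\alpha>0\},$$

and for this $H$ we have $|H|=d(1,e^H)\le D$. Brownian motion in $\mathfrak t$, killed on leaving $\mathcal A$, has the transition density

$$\Theta_t(H,H')=(2\pi t)^{-\ell/2}\sum_{w\in W}\sum_{\lambda\in\Gamma}\det(w)\exp\left(-\frac{|H-wH'+\lambda|^2}{2t}\right). \tag{6}$$

Let $\mu$ be the invariant law on the class of $e^{H'}$. Weyl's character formula and Poisson summation give, for $H,H'\in\mathcal A$,

$$u_t(e^H)=V_0\,e^{t|\rho|^2/2}\,\frac{\Theta_t(H,H')}{\sigma(H)\sigma(H')},\qquad\sigma(H)=\prod_{\alpha>0}2\sin\frac{\alpha(H)}2 \tag{7}$$

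(see Frenkel, 1984). This is the higher rank form of Jacobi's identity.

THEOREM 3. *Let $G$ be as in Theorem 1, and let $\mu$ be a point mass or the invariant law on a conjugacy class. Then $u_t(g)$ can be computed with relative error at most $2^{-k}$ in time $(n+k)^{O(1)}$, uniformly over $t$, $g$ and $\mu$.*

PROOF. A point mass gives a translate of $p_t$, and $p_t$ corresponds to the class $\{1\}$. So we need only consider classes. Put $\epsilon=2^{-k}$. It suffices to achieve relative error $O(\epsilon)$.

*Large times.* By Lemma 2(a), $p_m\ge1/2$, and the oscillation of $u_m$ is at most 1. Each convolution with $p_m$ at least halves the oscillation. Thus $|u_t-1|\le2^{2-t/m}$ for $t\ge m$, and we return 1 if $t\ge m(k+2)$. Assume from now on that $t<m(k+2)$. Until the last paragraph, assume also that $G$ is simple and simply connected.

*Moving away from the walls.* Let $H_0$ be the point at which every simple root equals $2\pi/n$. Every positive root has height less than $n$, so $2\pi/n\le\alpha(H_0)\le2\pi-2\pi/n$. Put $\theta=\epsilon\min(t,1)/m$. Replace $H$ by $(1-\theta)H+\theta H_0$, and do the same with $H'$. Each point moves by at most $2\theta D$. The value $u_t(e^H)$ is symmetric in $H$ and $H'$, so by Lemma 2(b) its logarithm changes by at most $4\epsilon$. After this replacement, $\sigma(H)\sigma(H')\ge(\theta/n)^n$.

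*Truncation.* Let $K\ge4D$, and drop from (6) any set of terms with $|\lambda|>K$. Each of them has $|H-wH'+\lambda|\ge|\lambda|/2$. Since $u_t\ge e^{-D^2/(2t)}$, the relative error in (7) is at most $Me^{-K^2/(16t)}$, where

$$M=e^{D^2/(2t)+t|\rho|^2/2}\,V_0\,|W|\,(n/\theta)^n\,(2\pi t)^{-\ell/2}\sum_{\lambda\in\Gamma}e^{-|\lambda|^2/(16t)}.$$

We have $|W|\le n^\ell$ and $V_0\le(2\pi\sqrt6)^\ell$. Unit balls about the points of $\Gamma$ are disjoint, so the last sum is at most

$$\sum_{i=0}^\infty(i+2)^\ell e^{-i^2/(16t)}\le2e^{\ell+4t(\ell+1)^2}.$$

Because $t<m(k+2)$ and $t\log(1/t)\le1$, we conclude that $t\log(M/\epsilon)\le(n+k)^{O(1)}$. An integer $K=(n+k)^{O(1)}$, independent of $t$, therefore makes the error at most $\epsilon$.

*Summation.* For the five exceptional types, $|W|$ and $\ell$ are bounded, and we add the $K^{O(1)}$ remaining terms directly. For the classical types there are exponentially many terms, but they combine into determinants, as in Karlin and McGregor (1959), Hobson and Werner (1996) and Grabiner (2002).

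Write $H=(x_1,\dots,x_N)$ and $H'=(y_1,\dots,y_N)$ in the usual coordinates. Define

$$\vartheta(x;z)=\sum_{l=-K}^Kz^l\,e^{-(x+2\pi l)^2/(2t)},\qquad E_\kappa(z)=\det\bigl[\vartheta(x_i-y_j;z)+\kappa\,\vartheta(x_i+y_j;z)\bigr]_{i,j=1}^N.$$

In type $C$, replace $t$ by $t/2$ here to account for the standard metric. Expanding the determinants shows that the double sum in (6), restricted to $\|\lambda\|_\infty\le2\pi K$, has the following values.

| Type | $W$ | $\Gamma/(2\pi)$ | Truncated sum |
|---|---|---|---|
| $A_{N-1}$ | permutations | integer vectors with zero sum | constant term of $E_0(z)$ |
| $B_N$ | signed permutations | integer vectors with even sum | $\frac12\sum_{z=\pm1}E_{-1}(z)$ |
| $C_N$ | signed permutations | all integer vectors | $E_{-1}(1)$ |
| $D_N$ | evenly signed permutations | integer vectors with even sum | $\frac14\sum_{\kappa,z=\pm1}E_\kappa(z)$ |

The constant term of $E_0$ is its average over the roots of unity of order $NK+1$. Each sum in the table thus takes $(NK)^{O(1)}$ operations.

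*The remaining groups.* A simple group is the quotient of a simply connected one by a central subgroup with at most $\ell+1$ elements. Its function $u_t$ is the average, over the lifts of $g$, of the corresponding function on the cover. All terms are positive, so relative errors are preserved. Each lift is brought into the alcove by repeated reflection in a violated wall. Every reflection removes one of the polynomially many hyperplanes $\alpha\in2\pi\mathbb Z$ that separate the point from $\mathcal A$.

Finally, $U(N)$ is the quotient of $SU(N)\times U(1)$ by a central subgroup with $N$ elements, and $u_t$ factors on the product. The circle factor is (7) with $W$ trivial, $\sigma=1$ and $\rho=0$, and the same truncation applies to it. $\square$

PROOF OF THEOREM 1. The density (1) is unchanged if we exchange $(g_0,s)$ with $(g_1,T-s)$. We may thus assume that $t=T-s\ge T/2$. Apply Theorem 2 with $\mu$ the point mass at $g_1$. We have $m=O(n)$, and Theorem 3 allows $Q$ to be polynomial in $n$. $\square$

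## Related distributions

For unconditioned Brownian motion, the dependence on time disappears.

COROLLARY 1. *Let $G$ be as in Theorem 1. Brownian motion on $G$ at time $s$ can be generated exactly in expected time polynomial in $n$, uniformly over $s>0$.*

PROOF. In Theorem 2, let $\mu$ be Haar measure and let $t=1$. $\square$

Projecting the output gives Brownian motion on any quotient of $G$ by a closed subgroup, with the quotient metric. Spheres, Stiefel manifolds, Grassmannians and flag manifolds are examples.

BRIDGES IN AN ALCOVE. In rank one, (6) is the Jacobi series for Brownian motion in an interval. In type $C_N$, it describes $N$ Brownian motions that avoid each other and both ends of an interval.

COROLLARY 2. *Let $\mathcal A$ be the alcove of a simple group of rank $\ell$, and let $H,H'\in\mathcal A$. Consider the Euclidean Brownian bridge of duration $T$ from $H$ to $H'$, conditioned to stay in $\mathcal A$. Its position at any time $s\in(0,T)$ can be generated exactly in expected time $(\ell+\log(2+1/T))^{O(1)}$.*

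PROOF. By time reversal, assume that $t=T-s\ge T/2$. Apply Theorems 2 and 3 on the simply connected group, with $g_0=e^H$ and with $\mu$ the invariant law on the class of $e^{H'}$. Here $n=O(\ell^2)$. Return the point $X\in\mathcal A$ that represents the class of the output. By Weyl's integration formula, Haar measure induces the density $\sigma^2/V_0$ on $\mathcal A$. So (7) shows that $X$ has density $\Theta_s(H,X)\Theta_t(X,H')/\Theta_T(H,H')$, as required. $\square$

THE YANG–MILLS MEASURE ON THE SPHERE. Draw a finite connected graph on the two-dimensional sphere, and give each face $F$ an area $t_F>0$. Attach an element of $G$ to each oriented edge, with the inverse element on the reversed edge. Let $h_F$ be the product of these elements around $F$. The Yang–Mills measure (see Lévy, 2003) has density proportional to

$$\prod_Fp_{t_F}(h_F)$$

with respect to product Haar measure. For $G=U(N)$, this model has a phase transition in the total area as $N\to\infty$ (Douglas and Kazakov, 1993). The next bound holds in both phases and at the critical point.

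COROLLARY 3. *Let $G$ be as in Theorem 1. The Yang–Mills measure on the sphere can be simulated exactly in expected time polynomial in $n$, the number of edges, and $\log(2+1/\min_Ft_F)$.*

PROOF. An edge that lies on a cycle separates two distinct faces, of areas $t_1$ and $t_2$, say. As $p_t$ is central and invariant under inversion, the edge variable $g$ enters the density only through a factor $p_{t_1}(g_0^{-1}g)\,p_{t_2}(g^{-1}g_1)$. Here $g_0$ and $g_1$ are products of other edge variables. The conditional law of $g$ is therefore (1). Integrating $g$ out gives the Yang–Mills measure of the graph without that edge, in which the two faces are merged and their areas added.

Delete edges in this way until a spanning tree remains. A tree has one face, and the product around it is 1, so its edge variables are independent Haar variates. Generate these, and then restore the deleted edges in reverse order by Theorem 1. $\square$

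## Groups that are not simple

Theorem 1 extends to direct products, one factor at a time. One should not expect it to extend to all their central quotients. Let $C$ be a subgroup of the center $\{\pm I\}^k$ of $SU(2)^k$, that is, a binary linear code, and put

$$G_C=SU(2)^k/C.$$

This group is semisimple and has $m=O(k)$. For $(g_1,\dots,g_k)C\in G_C$, the numbers $|\operatorname{tr}g_i|$ are well defined. Unlike the earlier results, the following one concerns ordinary bit computation.

THEOREM 4. *Consider the midpoint of the bridge of duration $1/k^2$ from $C$ to $zC$ in $G_C$, where $z\in\{\pm I\}^k$. Suppose that a randomized Turing machine, given $z$ and a basis of $C$, runs in expected time polynomial in $k$. Suppose that it outputs, to within $1/4$, the numbers $|\operatorname{tr}g_i|$ of a random element whose law is within total variation distance $1/4$ of the law of this midpoint. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

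PROOF. Put $T=1/k^2$, and let $p_t$ now be the heat kernel of $SU(2)$. The weight of a word in $\{\pm I\}^k$ is the number of its entries equal to $-I$. The bridge in $G_C$ is the projection of $k$ independent bridges in $SU(2)$ that end at a random word $y\in zC$. This word has probability proportional to

$$\bigl(p_T(-I)/p_T(I)\bigr)^{\operatorname{weight}(y)}.$$

By the formula of Varadhan (1967), $t\log p_t(g)\to-d(I,g)^2/2$ uniformly on $SU(2)$ as $t\downarrow0$. So there is an absolute constant $b>0$ such that, for small $T$, each of the following is at most $e^{-b/T}$:

- the ratio $p_T(-I)/p_T(I)$;
- the probability that the midpoint of a bridge from $I$ to $I$ has absolute trace below $3/2$;
- the probability that the midpoint of a bridge from $I$ to $-I$ has absolute trace above $1/2$.

Except with probability at most $(2^k+k)e^{-bk^2}$, the word $y$ thus has minimum weight in $zC$, and it can be read off by comparing each approximate absolute trace with 1. The machine therefore finds a word of minimum weight in the coset with probability at least $3/4-o(1)$. By Markov's inequality, stopping it after a suitable polynomial time keeps this probability above $2/3$ for large $k$. Deciding whether a coset of a binary linear code contains a word of at most a given weight is NP-complete (Berlekamp, McEliece and van Tilborg, 1978). $\square$

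REMARK: TWO OPEN QUESTIONS. We do not know whether the term $\log(2+1/T)$ can be removed from Theorem 1. We also leave open whether Corollary 3 extends to closed surfaces of positive genus.
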